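# Muon Breaks Low-Rank Training in MLPs with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yaras, Asato, Qu and Balzano (2026) found that a multi-layer perceptron (MLP) with a smooth activation and $K$ outputs trains mostly inside a block of rank $2K$ that is fixed at initialization. Their theory concerns gradient descent, and their experiments suggest that it extends to Muon. We prove that it does not. In their two-layer setting, on every whitened classification dataset with fixed $K$ and large input dimension $d$, Muon accumulates an update of stable rank $\Omega(d)$. Every block of rank $2K$ therefore holds an $O(1/d)$ share of the update, and this order is optimal. An arbitrarily weak nonlinearity suffices, although Muon stays exactly in the block when the activation is linear. For initialization at scale $m^{-1/2}$, where $m$ is the width, we show that the block is lost at $\Theta(\log m)$ Newton–Schulz iterations, and we find this threshold up to an additive constant. Finally, for centered data, we prove the $\Omega(d)$ bound in every hidden layer of a wide MLP of any depth, until and beyond the time at which it fits the best linear predictor.

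## 1 Introduction

Methods such as LoRA (Hu et al., 2022) and GaLore (Zhao et al., 2024) rely on training using few directions of each weight matrix. For deep linear networks with whitened data, gradient descent (GD) provably does so (Yaras et al., 2023). Xu et al. (2026) carry this picture over to MLPs with smooth activations. They construct a block of rank $2K$ from the initial weights and gradient, and bound the part of each GD step that falls outside it. They also report that other optimizers, including Muon (Jordan et al., 2024), train mostly in this block.

We ask whether their theory can be extended to Muon. Muon preserves singular vectors, so it inherits the linear theory exactly. A nonlinearity can make each step full rank, but this does not settle the question. If the extra directions varied like noise, $T$ steps of size $\eta$ would put energy $dT\eta^2$ outside the block and $KT^2\eta^2$ inside it, and training with small steps would still be low-rank. We show that the extra directions add up coherently.

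> **Contributions**
>
> - **A rank lower bound for two-layer networks (Section 3).** Muon's accumulated update has stable rank $\Omega(d)$, for every width $m\ge d$, every momentum, and arbitrarily small steps. The initialization may be smaller than the distance traveled by a factor $e^{\Omega(\sqrt d)}$.
> - **A matching threshold (Section 3).** At initialization scale $m^{-1/2}$, low-rank training survives if orthogonalization amplifies small singular values by a factor $o(m)$. It fails once this factor is a large multiple of $m$.
> - **Deep networks (Section 4).** The lower bound holds in every hidden layer of a wide MLP with all layers trained, with a constant independent of depth.

**Related work.** The closest analyses of Muon's spectral bias treat linear models and matrix factorization (Dragutinović et al., 2026; Kang et al., 2026; Ruan et al., 2026). To our knowledge, no earlier result shows that Muon accumulates stable rank proportional to $d$ in a nonlinear network with boundedly many outputs. Section 5 gives details.

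## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The stable rank is $\operatorname{sr}(M)=\|M\|_F^2/\|M\|^2$. For $M$ with SVD $\sum_i\sigma_iu_iv_i^\top$ and a function $h$ with $h(0)=0$, put
$$h[M]=\sum_i h(\sigma_i/\|M\|_F)\,u_iv_i^\top,\qquad h[0]=0.$$

**Data.** The inputs $X\in\mathbb R^{d\times N}$ and labels $Y\in\mathbb R^{K\times N}$ have columns $x_i$ and $y_i$.

**Network architecture.** The output is $F=W_L\phi(W_{L-1}\cdots\phi(W_1X))$, and all hidden layers have width $m$. The loss is $\frac12\|F-Y\|_F^2$. Its gradient in $W_l$ at step $t$ is $G_l(t)$.

**Training.** Muon with momentum $\beta\in[0,1)$ and step sizes $0<\eta_t\le\eta$ is
$$M_l(t)=-\sum_{u=0}^t\pi_{tu}G_l(u),\qquad W_l(t+1)=W_l(t)+\eta_t\,h[M_l(t)].\tag{1}$$
Here $\pi_{tu}\propto\beta^{t-u}$, $\sum_u\pi_{tu}=1$, and $h:[0,1]\to[0,1]$. Write $s_t=\sum_{u<t}\eta_u$ and $\Delta W_l(t)=W_l(t)-W_l(0)$, so that $\|\Delta W_l(t)\|\le s_t$.

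**The low-rank block.** Xu et al. construct orthogonal matrices $[U_1\ U_2]$ and $[V_1\ V_2]$, where $V_1$ has $2K$ columns. We use only that $U_2$ and $V_2$ are orthogonal to the top $K$ left and right singular vectors of $G_1(0)$, respectively. Their experiments plot the block's share of the update, which satisfies
$$\operatorname{share}(t):=\frac{\|U_1^\top\Delta W_1(t)V_1\|_F^2}{\|\Delta W_1(t)\|_F^2}\le\frac{2K}{\operatorname{sr}(\Delta W_1(t))}.\tag{2}$$
The same inequality holds for any block of rank $2K$, even one chosen after training.

### 2.1 Case Study: Muon Is Exactly Low-Rank for Linear Activations

Let $L=2$ and $\phi(z)=z$, with $XX^\top=I$ and $W_2$ fixed. Then $G_1=W_2^\top(W_2W_1-YX^\top)$. Suppose $G_1(0)$ has rank $K$, and consider the matrices whose column and row spaces lie in those of $G_1(0)$.

If $\Delta W_1(u)$ is such a matrix for all $u\le t$, then so are $G_1(u)$, $M_1(t)$ and $h[M_1(t)]$. By induction, the whole update stays in the block for all time. Any departure from the block is therefore caused by the nonlinearity.

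## 3 Analysis of Two-Layer Nonlinear Networks

### 3.1 Definitions and Assumptions

**Definition 3.1 (Gain and accuracy).** The map $h$ has gain $\Lambda\in[1,\infty]$ and accuracy $\theta\in(0,1]$ if
$$\theta\,\frac{\Lambda x}{1+\Lambda x}\le h(x)\le\Lambda x\qquad(0<x\le1).$$

The following maps satisfy this definition (Lemma A.1).

| Orthogonalization | $\Lambda$ | $\theta$ |
|---|---|---|
| None (normalized GD) | $1$ | $1$ |
| Exact polar factor | $\infty$ | $1$ |
| $q$ iterations of $(3x-x^3)/2$ | $1.5^q$ | $1$ |
| $q$ iterations of Muon's $3.4445x-4.7750x^3+2.0315x^5$, then division by $1.21$ | $3.4445^q$ | $0.4$ |

**Assumption 3.2 (Input data).** $XX^\top=I_d$, $K<d/2$, and $\|y_i\|_1\le1$ for all $i$.

We describe the data by three numbers.

- **Coherence.** Let $\lambda=\sqrt{N/d}\,\max_i\|x_i\|\ge1$.
- **Second-order signal.** Let $\gamma=\frac1d\max_{\|u\|=1}\|\sum_i\langle u,y_i\rangle x_ix_i^\top\|_*\le1$. For one-hot labels, taking $u=\mathbf 1/\sqrt K$ gives $\gamma\ge1/\sqrt K$ on every dataset.
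- **Skewness.** Let $\chi=\frac{\sqrt N}d\max_{\|v\|=1}\|\sum_i\langle v,x_i\rangle x_ix_i^\top\|_*$. Cauchy–Schwarz gives $\chi\le\lambda$. If the inputs come in pairs $\pm x$, then $\chi=0$.

**Assumption 3.3 (Activation).** We have $\phi(0)=0$ and $\alpha:=\phi'(0)>0$, and $\phi'$ is $\mu$-Lipschitz. There is a function $\psi$, equal to $\kappa_\pm z^2/2$ for $\pm z\ge0$, such that
$$|\phi'(z)-\alpha-\psi'(z)|\le\mu z^2\qquad\text{and}\qquad\kappa:=(\kappa_++\kappa_-)/2>0.$$

This covers GELU, SiLU and ELU, the three smooth activations studied by Xu et al. When $\kappa_+\ne\kappa_-$, as for ELU, we redefine $\chi:=\lambda$. The constants $c,C>0$ below depend only on upper bounds for $\alpha$, $\mu$ and $\mu/\kappa$.

**Assumption 3.4 (Initialization).** We have $m\ge d$. The layers are independent, $W_L(0)$ has iid uniform entries in $[-1,1]$, and $W_l(0)=\epsilon Q_l$ for $l<L$, where $Q_l$ is uniformly random with orthonormal columns.

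Xu et al. use this initialization to illustrate their theorem. Assumptions 3.2–3.4 apply to all results below. In this section, as in their theorem, $L=2$ and only $W_1$ is trained.

### 3.2 Main Results

The weights of the least-squares linear predictor have norm $O(\sqrt{N/m})$, so we measure the training horizon in this unit.

**Theorem 3.5 (Full-rank training).** *Write $\epsilon+s_T=\tau\sqrt{N/m}$, and define*
$$\omega=\theta\gamma^2\Big(\frac{\epsilon}{\epsilon+s_T}\Big)^{2(1-\theta)},\qquad \zeta=K\tau\chi+K(\lambda\tau+\lambda^2\tau^2)\sqrt{\frac dm},$$
$$\delta=\zeta+\sqrt{\frac Kd}\,\log\frac{e(\epsilon+s_T)}{\epsilon}+\frac{\eta}{(1-\beta)\epsilon}+\frac{K(1+\tau)\sqrt{mN}}{\Lambda\mu\epsilon}.$$
*If $\delta\le c\,\omega$, then with probability at least $1-3e^{-c\theta^2\gamma^4d}$, for all $1\le t\le T$,*
$$\operatorname{sr}(\Delta W_1(t))\ \ge\ \frac{\|\Delta W_1(t)\|_F^2}{s_t^2}\ \ge\ c\,\omega^2d.$$

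Setting $\theta=1$, $\Lambda=\infty$ and $\gamma^2\ge1/K$ gives the following.

**Corollary 3.6 (Classification).** *Take one-hot labels and the exact polar factor. Suppose*
$$\eta\le\frac{c(1-\beta)\epsilon}{K},\qquad\log\frac{e(\epsilon+s_T)}\epsilon\le\frac{c\sqrt d}{K^{3/2}},\qquad\tau\le\frac{c}{K^2\lambda}.$$
*With probability at least $1-3e^{-cd/K^2}$, for all $1\le t\le T$,*
$$\operatorname{sr}(\Delta W_1(t))\ge cd/K^2\qquad\text{and}\qquad\operatorname{share}(t)\le CK^3/d.$$
*If $\chi=0$, the permitted $\tau$ is larger by a factor $(m/d)^{1/4}$.*

**Discussion on Theorem 3.5.** Stable rank never exceeds $d$, so the order is optimal for fixed $K$. For bounded $\lambda$, the horizon is a constant fraction of the distance to the linear fit. On symmetric data with GELU or SiLU, it is an arbitrarily large multiple of that distance once the network is wide enough.

The corollary holds with the same constants for all activations $z+\xi(\operatorname{GELU}(z)-z/2)$ with $0<\xi\le1$. Thus the share is $1$ at $\xi=0$ and $O(1/d)$ at every positive $\xi$.

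**Proof sketch.** The negative gradient is a large matrix of rank at most $K$, plus a small multiple of $\nabla\Psi$ for a function $\Psi$ that is homogeneous of degree two, plus an error. Orthogonalization confines the influence of the large term to $O(K)$ directions. Muon therefore increases $\Psi$ almost as fast as if $\Psi$ were its only objective.

At initialization, $\|\nabla\Psi\|_*$ is of order $\epsilon d$, so $\Psi$ soon reaches order $\epsilon^2d$. From then on, Euler's identity shows that $\Psi/(\epsilon+s_t)^{2\theta}$ is almost nondecreasing. Since $\Psi(W)\le\|W\|_F^2/2$, many directions must grow together.

**Why the gain matters.** The next result shows that a large gain is necessary.

**Theorem 3.7 (Low-rank training at small gain).** *Fix $\phi$, $\theta$, and data with $\operatorname{rank}(YX^\top)=K$. There is a constant $C_*$, depending only on these, such that the following holds with probability tending to one as $m\to\infty$. For every schedule with $\epsilon+s_T\le\sigma_K(YX^\top)/(4\alpha\sqrt m)$,*
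$$\operatorname{share}(t)\ge1-C_*(\Lambda/m)^2\qquad(1\le t\le T).$$

**The threshold.** Fix one-hot data with $\operatorname{rank}(YX^\top)=K$ and $d\ge CK^3/\theta^2$. Take $\epsilon=s_T=\frac\tau2\sqrt{N/m}$, where $\tau$ and $\eta/\epsilon$ are small enough constants independent of $m$. Then $\omega\ge\theta/(4K)$, and the last term of $\delta$ is $O(m/\Lambda)$. The two theorems apply to the same window, with their stated probabilities:
$$\Lambda=o(m)\ \Longrightarrow\ \operatorname{share}(t)\to1,\qquad\quad\Lambda\ge C'm\ \Longrightarrow\ \operatorname{share}(t)\le\frac{CK^3}{\theta^2d}.$$
Here $C'$ is independent of $m$. For either polynomial in the table, with slope $a$ at zero, the transition occurs at $q=\log_a m+O(1)$ iterations.

## 4 Beyond Two Layers and Squared Error

### 4.1 Deeper Networks

We now train all $L$ layers by (1), keep $\epsilon$ fixed, and let the width grow. Put $\bar Q_l=Q_l\cdots Q_1$ and $\bar Q_0=I_d$.

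**Theorem 4.1 (Every hidden layer).** *Fix $\phi$, $\theta$, and centered data ($X\mathbf 1=0$) with one-hot labels and $d\ge C\lambda K^{3/2}/\theta$. There is $\epsilon_0>0$ with the following property.*

*Fix any $\epsilon\in(0,\epsilon_0]$, $L\ge2$, $\beta\in[0,1)$ and $\tau>0$. Let $m\to\infty$ with*
$$s_T\le\tau\sqrt{N/m},\qquad\eta\sqrt m\to0,\qquad\Lambda/\sqrt m\to\infty.$$
*For all large $m$, with probability at least $0.99$, every $l<L$ and $1\le t\le T$ satisfy*
$$\operatorname{sr}(\Delta W_l(t))\ \ge\ \frac{\|\Delta W_l(t)\bar Q_{l-1}\|_F^2}{s_t^2}\ \ge\ \frac{c\,\theta^2d}{K\lambda^2}.$$
*On the same event, $F=YX^\top X+o(1)$ whenever $t\le T$ and $s_t\ge\tau_0\sqrt{N/m}$, where $\tau_0$ is independent of $m$ and $\tau$.*

**Discussion on Theorem 4.1.** Since $\tau$ is arbitrary, the bound covers the entire linear fit and any fixed multiple of its duration. It requires no skewness condition.

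Xu et al. call the range of $\bar Q_{l-1}V_2$ the small-update subspace of layer $l$. The $2K$ directions $\bar Q_{l-1}V_1$ receive energy at most $2Ks_t^2$. For fixed $K$, $\lambda$ and $\theta$, the small-update subspace therefore receives energy $\Omega(d)s_t^2$.

**Proof sketch.** The coordinates of a one-hot label sum to one. On centered data, we show that this stays nearly true of every residual. Whitening then gives a fixed $\Gamma_l$ with orthonormal columns such that $M_l(t)^\top\Gamma_l$ is close to a positive multiple of $\bar Q_{l-1}$, up to a term of rank $K$. Since $h[M]M^\top\succeq0$, every step has inner product $\Omega(d)$ with the same matrix $\Gamma_l\bar Q_{l-1}^\top$.

### 4.2 Loss Function

**Proposition 4.2.** *Theorem 3.5 holds for cross-entropy loss with one-hot labels, if $\gamma$ is computed from the labels $(y_i-\mathbf 1/K)/2$ and $\chi$ is replaced by $\lambda$.*

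For two classes, let $S_\pm$ be the sums of $x_ix_i^\top$ over each class. Then $\gamma=\|S_+-S_-\|_*/(2\sqrt2\,d)$. The $\Omega(d)$ bound thus applies when the class second moments differ by a constant in a constant fraction of directions.

## 5 Related Work

**Low-dimensional learning in neural networks.** Yaras et al. (2023) prove exact invariance of a low-rank block in deep linear networks, and Section 2.1 adapts their induction. Our setting and block come from Xu et al. (2026). The approximately linear behavior of wide networks early in training appears in Hu et al. (2020). Dandi et al. (2023) and Moniri and Hassani (2026) show how a few large gradient steps add directions to the weights. Here the number of added directions grows with $d$, however small the steps are.

**Spectral bias of Muon.** Flatter weight spectra under Muon have been observed in practice (Liu et al., 2025). Dragutinović et al. (2026), building on work of Vasudeva et al., explain that spectral descent learns the modes of a linear target simultaneously. Kang et al. (2026) study uniform spectral growth in low-rank factorization. Ruan et al. (2026) prove that Muon has higher effective rank than GD in a structured model. In our problem the linear target has at most $K$ modes, and the nonlinearity creates the other directions.

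Davis and Drusvyatskiy (2025) show that gradients along GD can have nuclear rank $\Omega(d)$ in random-feature models. Their result concerns individual gradients, whereas ours concerns the sum of Muon's steps.

**Homogeneity arguments.** The use of Euler's identity to make a normalized quantity monotone follows the margin analysis of Lyu and Li (2020), extended to steepest descent by Tsilivis et al. (2025). Our $\Psi$ resembles the neural correlation function of Kumar and Haupt (2024). The new ingredient is Lemma A.3, which applies this reasoning to a part of the objective whose gradient is negligible in norm.

## 6 Conclusion

Smoothness, whitening, small initialization and few outputs do not make Muon's training low-rank. Its accumulated update has stable rank of the largest possible order. In the two-layer regime of Section 3.2, low-rank training survives at gain $o(m)$ and fails at a large multiple of $m$.

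### 6.1 Limitations and Future Work

**Limitations.** Our results use full batches and horizons on which preactivations stay small. They exclude odd activations such as $\tanh$, and the powers of $K$ are not claimed to be optimal. When $\theta<1$, Theorem 3.5 weakens as $s_T/\epsilon$ grows. The Muon experiments of Xu et al. use small minibatches, cross-entropy loss and classes of equal covariance, so our theorems do not contradict their plots.

**Future work.** It remains to find the batch size at which the block is lost, and the rank of the update after the network becomes strongly nonlinear.

## A Proofs for Section 3

### A.1 Notation and Gradient Decomposition

Write $W=W_1$, with rows $w_j$, and $A=W_2$, with columns $a_j$. Put $Z=WX$, $R=Y-F$, $\nu=\max_i\|x_i\|$ and $\rho_t=\epsilon+s_t$. Then $\|W(t)\|\le\rho_t$. We repeatedly use
$$\sum_i\|x_i\|^2=d,\qquad\|A^\top y\|_\infty\le\|y\|_1,\qquad\sum_u\pi_{tu}(t-u)\le\frac{\beta}{1-\beta}.$$

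Define
$$\Psi(W)=\mu^{-1}\langle A^\top Y,\psi(WX)\rangle,\qquad D(W)=\nabla\Psi(W)=\mu^{-1}[(A^\top Y)\odot\psi'(WX)]X^\top.$$
Since $|\kappa_\pm|\le\mu$, the map $D$ is $1$-Lipschitz in Frobenius norm. Also,
$$\|D(W)\|_F\le\|W\|_F,\qquad|\Psi(W)|\le\tfrac12\|W\|_F^2,\qquad\langle D(W),W\rangle=2\Psi(W).\tag{3}$$

Let $e(z)=\phi'(z)-\alpha-\psi'(z)$. The formula $-G_1=[(A^\top R)\odot\phi'(Z)]X^\top$ becomes
$$-G_1=\alpha A^\top RX^\top+\mu D(W)+\mu E(W),\tag{4}$$
where
$$\mu E(W)=[(A^\top Y)\odot e(Z)]X^\top-[(A^\top F)\odot(\phi'(Z)-\alpha)]X^\top.$$

Finally, Definition 3.1 gives $h(x)\ge\theta x/2$ and, for each singular value $\sigma$ of $M\neq0$,
$$\sigma\,h(\sigma/\|M\|_F)\ge\theta\sigma-\|M\|_F/\Lambda.\tag{5}$$

### A.2 Supporting Results

**Lemma A.1.** *The maps in Section 3.1 have the stated gain and accuracy.*

*Proof.* The first two rows are immediate. Let $P$ be either polynomial, with $a=P'(0)$ and $\Lambda=a^q$. The increasing map $f_k(x)=ax/(1+k(a-1)x)$ has $q$-th iterate
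$$\frac{\Lambda x}{1+k(\Lambda-1)x}\ge\frac1k\cdot\frac{\Lambda x}{1+\Lambda x}\qquad(k\ge1).$$
The cubic maps $[0,1]$ into itself and satisfies $f_1(x)\le P(x)\le ax$ there.

The quintic has positive critical points near $0.555$ and $1.050$, with values near $1.202$ and $0.682$. It maps $[0,1.21]$ into itself, and $P(x)\le ax$ there. On $[0,0.55]$ we have $P(x)\ge ax(1-1.39x^2)\ge f_2(x)$. On $[0.55,1.21]$ we have $P\ge0.68>f_2$. Iterating these inequalities proves the claim, since $1/2.42>0.4$. ∎

**Lemma A.2 (Error bounds).** *Suppose $\zeta\le1$ and $\|W\|\le\rho\le\rho_T$. Then*
$$\|E(W)\|_*\le C\zeta\rho^2d/\rho_T,\qquad\|G_1\|_F\le CK(1+\tau)\sqrt{mN}.$$

*Proof.* Write $\rho=r\sqrt{N/m}$, so that $\rho\nu=\lambda r\sqrt{d/m}\le1$. Split $F=F'+F''$ with $F'=\alpha AZ$. The columns satisfy
$$\|z_i\|\le\rho\|x_i\|,\qquad\|f_i''\|_\infty\le\mu\rho^2\nu^2/2,\qquad\sum_i\|f_i'\|_1\|x_i\|^2\le\alpha K\lambda rd.$$
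The last bound follows from Cauchy–Schwarz, using $\|F'\|_F\le\alpha\sqrt{Km}\,\rho$ and $\sum_i\|x_i\|^4\le\nu^2d$.

For a matrix $B$ with columns $b_i$, we have $\|BX^\top\|_*\le\sum_i\|b_i\|\|x_i\|$. Hence the terms of $E$ containing $Y$, $F''$ and $F'$ have nuclear norms at most
$$(\rho\nu)\rho d,\qquad K\mu(\rho\nu)^2\rho d,\qquad\alpha K\lambda r\rho d,$$
respectively.

When $\kappa_+=\kappa_-$, we improve the third bound by writing $\phi'(Z)-\alpha=\kappa Z+e(Z)$. The part containing $e(Z)$ has nuclear norm at most $\alpha K\lambda r(\rho\nu)\rho d$. Up to sign, the other part is
$$\frac\kappa\mu\sum_{k=1}^K\operatorname{diag}(A_{k,:})\,W\sum_i\langle v_k,x_i\rangle x_ix_i^\top,\qquad v_k=\alpha(AW)_{k,:}.$$
Since $\|v_k\|\le\alpha r\sqrt N$, its nuclear norm is at most $\alpha Kr\chi\rho d$.

In both cases the total is at most $C\rho d\,[Kr\chi+K(\lambda r+\lambda^2r^2)\sqrt{d/m}]$. The bracket is at most $\zeta r/\tau=\zeta\rho/\rho_T$.

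For the second claim, $\|R\|_F\le C(1+\tau)\sqrt{KN}$ and $\|G_1\|_F\le(\alpha+\mu)\sqrt{Km}\,\|R\|_F$. ∎

The next lemma is the main step. For the exact polar factor, it is independent of the size of $B$.

**Lemma A.3 (Progress beside a low-rank term).** *If $M=B+D+E\in\mathbb R^{m\times d}$ and $\operatorname{rank}B\le K$, then*
$$\langle h[M],D\rangle\ge\theta\|D\|_*-3\sqrt K\|D\|_F-2\|E\|_*-d\|M\|_F/\Lambda.$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the column space of $B$. Then $\Pi D=\Pi M-\Pi E$ and $\|(I-\Pi)D\|_*\le\sqrt K\|D\|_F$. Since $\|h[M]\|\le1$,
$$\langle h[M],D\rangle\ge\langle h[M],\Pi M\rangle-\|E\|_*-\sqrt K\|D\|_F.$$
Let $M=\sum_i\sigma_iu_iv_i^\top$. The numbers $p_i=\|\Pi u_i\|^2$ lie in $[0,1]$ and satisfy $\sum_i(1-p_i)\le K$. By (5),
$$\langle h[M],\Pi M\rangle\ge\theta\sum_ip_i\sigma_i-\frac{d\|M\|_F}\Lambda\ge\theta\sum_{i>K}\sigma_i-\frac{d\|M\|_F}\Lambda.$$
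If $M_K$ is the rank-$K$ truncation of $M$, then $M_K-B$ has rank at most $2K$. By the Eckart–Young–Mirsky theorem,
$$\sum_{i>K}\sigma_i=\|D+E-(M_K-B)\|_*\ge\|D\|_*-\sqrt{2K}\|D\|_F-\|E\|_*.$$
Combining the three displays proves the lemma. ∎

**Lemma A.4 (Initialization).** *Let $\gamma_0=\kappa\gamma/(6\mu)$. With probability at least $1-3e^{-c\theta^2\gamma^4d}$,*
$$\|D(W(0))\|_*\ge\gamma_0\epsilon d,\qquad|\Psi(W(0))|\le\theta\gamma_0^2\epsilon^2d/64.$$

*Proof.* At initialization, $\|w_j\|\le\epsilon$ and $\sum_j\|w_j\|^4\le\epsilon^4d$. Given $W(0)$, the value $\Psi(W(0))$ is a sum of independent centered terms, the $j$-th bounded by $\|w_j\|^2/2$. Hoeffding's inequality gives the second claim.

For the first, let $u$ attain the maximum defining $\gamma$. Choose a symmetric $J$ with $\|J\|\le1$ and $\sum_i\langle u,y_i\rangle x_i^\top Jx_i=\gamma d$.

Let $a$ be uniform on $[-1,1]^K$. The set $\{\mathbb E[b(a)a]:|b|\le1\}$ is compact and convex, with support function
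$$\mathbb E|\langle a,v\rangle|\ge\frac{(\mathbb E\langle a,v\rangle^2)^{3/2}}{(\mathbb E\langle a,v\rangle^4)^{1/2}}\ge\frac{\|v\|}3.$$
So some function $b$ with $|b|\le1$ satisfies $\mathbb E[b(a)a]=u/3$.

The matrix $\Gamma=\operatorname{diag}(b(a_j))W(0)J/\epsilon$ has norm at most one, and
$$\langle D(W(0)),\Gamma\rangle=\frac1{\mu\epsilon}\sum_jb(a_j)\sum_i\langle a_j,y_i\rangle\,\psi'(\langle w_j,x_i\rangle)\langle w_j,Jx_i\rangle.$$
Replacing each $w_j$ by $\xi_jw_j$, with independent uniform signs $\xi_j$, preserves the law of $W(0)$. Condition on the original $w_j$. The summands are then independent, and by Cauchy–Schwarz the $j$-th is bounded by $\|w_j\|^2/\epsilon$.

Since $\mathbb E[\xi\psi'(\xi z)]=\kappa z$ and $\sum_jw_jw_j^\top=\epsilon^2I$, the mean is $2\gamma_0\epsilon d$. By Hoeffding's inequality, the sum falls below $\gamma_0\epsilon d$ with probability at most $e^{-\gamma_0^2d/2}$. ∎

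### A.3 Proof of Theorem 3.5

Work on the event of Lemma A.4. Put $P_t=\Psi(W(t))/d$ and $g_t=\|D(W(t))\|_*/d$. As $\delta\le1$, we have $\eta\le\epsilon$ and $\rho_{t+1}\le2\rho_t$.

**One step.** By (4), $M_1(t)/\mu=B+D(W(t))+\bar E$, where the columns of $B$ lie in the range of $A^\top$ and
$$\bar E=\sum_u\pi_{tu}\big[E(W(u))+D(W(u))-D(W(t))\big].$$
The Lipschitz property gives $\|D(W(u))-D(W(t))\|_*\le d(s_t-s_u)$. Together with Lemma A.2,
$$\|\bar E\|_*\le C\zeta\rho_t^2d/\rho_T+d\eta\beta/(1-\beta).$$
It also gives
$$\Psi(W(t+1))\ge\Psi(W(t))+\eta_t\langle h[M_1(t)],D(W(t))\rangle-\eta_t^2d/2.$$
Since $h[\cdot]$ is invariant under positive scaling, Lemma A.3 yields
$$P_{t+1}-P_t\ge\eta_t(\theta g_t-\rho_te_t),\tag{6}$$
where, for a constant $C_1\ge1$,
$$e_t=C_1\Big[\sqrt{\frac Kd}+\frac{\zeta\rho_t}{\rho_T}+\frac1{\rho_t}\Big(\frac\eta{1-\beta}+\frac{K(1+\tau)\sqrt{mN}}{\Lambda\mu}\Big)\Big].$$
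The sums of $\eta_t/\rho_t$, $\eta_t/\rho_T$ and $\eta_t/\rho_t^2$ over $t<T$ are at most $2\log(\rho_T/\epsilon)$, $1$ and $2/\epsilon$. Therefore
$$e_t\le C_1\delta,\qquad\sum_{t<T}\eta_te_t/\rho_t\le2C_1\delta.\tag{7}$$

**First phase.** While $s_t\le\gamma_0\epsilon/2$, we have $g_t\ge g_0-s_t\ge\gamma_0\epsilon/2$ and $\rho_t\le2\epsilon$. If $c$ is small enough, (7) gives $e_t\le\theta\gamma_0/8$.

Let $t_1$ be the first step with $s_{t_1}>\gamma_0\epsilon/2$, or $\infty$ if there is none. For $t\le\min(t_1,T)$, we have $\rho_t\le3\epsilon$, and (6) gives
$$P_t-P_0\ge\theta\gamma_0\epsilon s_t/4\ge\theta\gamma_0\rho_ts_t/12.\tag{8}$$

**Second phase.** Suppose $t_1<T$, and put $u_t=P_t/\rho_t^{2\theta}$. By (8) and Lemma A.4,
$$P_{t_1}\ge\tfrac7{64}\theta\gamma_0^2\epsilon^2\ge7|P_0|,\qquad u_{t_1}\ge c_1\omega\rho_T^{2-2\theta},$$
where $c_1>0$ depends only on the bound for $\mu/\kappa$.

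Euler's identity in (3) gives $g_t\ge2P_t/\rho_t$. Put $x=\eta_t/\rho_t$. Concavity gives $(1+x)^{2\theta}\le1+2\theta x+x^2$, and (3) gives $P_tx^2\le\eta_t^2/2\le\eta_t\rho_te_t$. So whenever $P_t\ge0$, inequality (6) implies
$$P_{t+1}\ge(1+x)^{2\theta}P_t-2\eta_t\rho_te_t.$$
Dividing by $\rho_{t+1}^{2\theta}$ gives
$$u_{t+1}\ge u_t-2\rho_T^{2-2\theta}\,\eta_te_t/\rho_t.$$
By (7), these losses total at most $4C_1\delta\rho_T^{2-2\theta}$, which is at most $u_{t_1}/2$ for small $c$. By induction, $u_t\ge u_{t_1}/2>0$ for $t_1\le t\le T$. In particular, $P_t\ge P_{t_1}/2\ge2|P_0|$, so
$$P_t-P_0\ge P_t/2\ge c_1\omega\rho_t^2/4.\tag{9}$$

**Conclusion.** By (8) and (9), there is a constant $c_2>0$ with $P_t-P_0\ge c_2\omega\rho_ts_t$ for all $t\le T$. On the segment from $W(0)$ to $W(t)$, we have $\|D\|_F\le\rho_t\sqrt d$. Hence
$$d(P_t-P_0)\le\rho_t\sqrt d\,\|\Delta W(t)\|_F.$$
This gives $\|\Delta W(t)\|_F\ge c_2\omega\sqrt d\,s_t$. Together with $\|\Delta W(t)\|\le s_t$, it proves the theorem. ∎

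### A.4 Proof of Theorem 3.7

Here $O(\cdot)$ hides constants depending on the data, $\phi$ and $\theta$. We may assume that $\Lambda/m$ is small, since the claim is otherwise trivial. With probability tending to one,
$$m/4\le\sigma_K(A)^2\le\|A\|^2\le m/2.$$

Since $\|W(t)\|=O(m^{-1/2})$, we have $F-\alpha AZ=O(1/m)$ and $R=O(1)$. Therefore
$$-G_1(t)=\alpha A^\top\big(YX^\top-\alpha AW(t)\big)+O(m^{-1/2}).\tag{10}$$
Put $B=\alpha A^\top YX^\top$ and $\sigma=\sigma_K(B)\ge\frac12\alpha\sqrt m\,\sigma_K(YX^\top)$. The horizon condition gives $\alpha^2\|A\|^2\rho_T\le\sigma/4$. For large $m$, the matrix $M=M_1(t)=\sum_i\sigma_iu_iv_i^\top$ thus satisfies
$$\|M-B\|\le\sigma/3,\qquad\sigma_K\ge2\sigma/3,\qquad\sigma_{K+1}=O(m^{-1/2}).$$
Write $h_i=h(\sigma_i/\|M\|_F)$. Since $h(x)\le\Lambda x$,
$$h[M]=\sum_{i\le K}h_iu_iv_i^\top+O(\Lambda/m).\tag{11}$$

**Size of the update.** For $i\le K$, we have $u_i^\top Bv_i\ge\sigma/3$. Also $h_1\ge\theta/(2\sqrt d)$ and $\|B\|_F=O(\sigma)$. For small $\Lambda/m$, (11) gives $\langle h[M],B\rangle\ge\theta\sigma/(12\sqrt d)$. Summing over steps gives $\|\Delta W(t)\|_F=\Omega(s_t)$.

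**Left subspace.** Both $U_2^\top G_1(0)$ and $G_1(0)V_2$ are $O(\sigma_{K+1}(G_1(0)))=O(m^{-1/2})$. Since
$$\sigma_K(YX^\top-\alpha AW(0))\ge\sigma_K(YX^\top)/2,$$
equation (10) gives $U_2^\top A^\top=O(m^{-1/2})$, and then $U_2^\top M=O(m^{-1/2})$. For $i\le K$, it follows that $U_2^\top u_i=U_2^\top Mv_i/\sigma_i=O(1/m)$. By (11),
$$\|U_2^\top\Delta W(t)\|_F=O(\Lambda s_t/m).$$

**Right subspace.** Let $\ell_t=\max_{u\le t}\|\Delta W(u)V_2\|_F$. By (10),
$$\|MV_2\|_F\le\alpha^2\|A\|^2\ell_t+O(m^{-1/2}).$$
By (11),
$$\|h[M]V_2\|_F\le\frac3{2\sigma}\|MV_2\|_F+O(\Lambda/m).$$
Summing over steps gives $\ell_t\le\frac38\ell_t+O(\Lambda s_t/m)$, so $\ell_t=O(\Lambda s_t/m)$.

The energy outside the block is at most $\|U_2^\top\Delta W(t)\|_F^2+\ell_t^2$. Dividing by $\|\Delta W(t)\|_F^2$ proves the theorem. ∎

## B Proofs for Section 4

### B.1 Notation

Put $n=L-1$, $\bar\epsilon=\alpha\epsilon\le1/2$, and
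$$A_l=W_L(0)Q_n\cdots Q_{l+1},\qquad\mathcal S_l(R)=(A_l^\top R)\odot\psi'(\bar Q_lX).$$
At each step, define
$$B_l=\alpha^{n-l}W_LW_n\cdots W_{l+1},\qquad\Phi=B_0,\qquad R=Y-F.$$
The symbols $O$ and $o$ refer to $m\to\infty$ and are uniform in $t\le T$. For matrices they refer to the operator norm. The symbol $\tilde O$ also hides powers of $\log m$. In $O_*(\bar\epsilon)$, the constant depends only on the data and $\phi$.

### B.2 Supporting Results

**Lemma B.1 (A fixed direction of progress).** *Let $M=B+S$ with $\operatorname{rank}B\le K$. Let $\Gamma$ and $Q$ each have $d$ orthonormal columns. Suppose $\|S^\top\Gamma-bQ\|\le\iota\le b/2$ for some $b>0$. Then*
$$\langle h[M],\Gamma Q^\top\rangle\ge\frac{\theta b\,(d-2K)^{3/2}}{4\|S\|_F}-\frac db\Big(\iota+\frac{\|M\|_F}\Lambda\Big)-2K.$$

*Proof.* Choose $p=d-2K$ orthonormal vectors $v\in\mathbb R^d$ with $B^\top\Gamma v=0$ and $BQv=0$. Each satisfies $\|M^\top\Gamma v-bQv\|\le\iota$. Put $a_v=(\Gamma v)^\top(MM^\top)^{1/2}\Gamma v$. By (5),
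$$b\,(\Gamma v)^\top h[M]Qv\ge(\Gamma v)^\top h[M]M^\top\Gamma v-\iota\ge\theta a_v-\|M\|_F/\Lambda-\iota.$$
Cauchy–Schwarz in the singular basis of $M$ gives
$$b^2/4\le\big((\Gamma v)^\top MQv\big)^2\le a_v\,(Qv)^\top(M^\top M)^{1/2}Qv\le a_v\|SQv\|.$$
Two more applications of Cauchy–Schwarz give $\sum_v\|SQv\|^{-1}\ge p^{3/2}/\|S\|_F$.

Complete the vectors $v$ to an orthonormal basis and sum $(\Gamma v)^\top h[M]Qv$ over it. The remaining $2K$ vectors contribute at least $-2K$. ∎

**Lemma B.2 (Initialization).** *For large $m$, the following hold for all $l\le n$ with probability at least $0.99$:*
$$A_lA_l^\top/m=I/3+o(1),\qquad\|A_l\|_{\max}=\tilde O(1),\qquad\|\bar Q_l\|_{\max}=\tilde O(m^{-1/2}),$$
$$\|\Phi(0)\|_F\le10\bar\epsilon\sqrt{Kd},\qquad A_l\psi(\bar Q_lX)=o(1).$$
*On this event, there are $\Gamma_l$ with $d$ orthonormal columns and $b_l\in[\kappa/(3\sqrt K),\kappa]$ such that, uniformly over bounded $R$,*
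$$\Gamma_l^\top\mathcal S_l(R)X^\top=b_l\sum_i\langle\mathbf 1,r_i\rangle x_ix_i^\top+o(1),\qquad\|\mathcal S_l(R)\|_F^2\le\frac{\mu^2\lambda^2d}{3N}\|R\|_F^2+o(1).\tag{12}$$

*Proof.* Since $\mathbb E\|\Phi(0)\|_F^2=\bar\epsilon^{2n}Kd/3$, the bound on $\Phi(0)$ fails with probability at most $1/300$. We show that the other claims hold with probability tending to one.

The matrices $A_l$ and $\bar Q_l$ are independent. A uniformly random orthonormal frame can be represented as $\Xi(\Xi^\top\Xi)^{-1/2}$, with $\Xi$ standard Gaussian. Hence the rows of $\sqrt m\,\bar Q_l$ have the form $(I+o(1))g_j$, and the columns of $A_l$ have the form $(I+o(1))\tilde a_j$, with factors independent of $j$. Here all $g_j$ and $\tilde a_j$ are independent, and $g_j\sim\mathcal N(0,I_d)$. The $\tilde a_j$ are uniform on $[-1,1]^K$ if $l=n$, and $\mathcal N(0,I_K/3)$ otherwise. This gives the first line.

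Set $\xi_j=\operatorname{sign}\langle\tilde a_j,\mathbf 1\rangle$ and $\Gamma_l=\operatorname{diag}(\xi_j)\bar Q_l$. By homogeneity of $\psi$, each remaining quantity is an average over $j$. The law of large numbers applies with
$$\mathbb E\tilde a=0,\qquad\mathbb E[\xi\tilde a]=\frac{\mathbb E|\langle\tilde a,\mathbf 1\rangle|}K\,\mathbf 1,\qquad\mathbb E[\psi'(\langle g,x\rangle)g]=\kappa x,$$
$$\mathbb E[\langle\tilde a,r\rangle^2\psi'(\langle g,x\rangle)^2]\le\mu^2\|r\|^2\|x\|^2/3.$$
As in Lemma A.4, $\mathbb E|\langle\tilde a,\mathbf 1\rangle|\ge\sqrt K/3$. The limits are uniform over bounded $R$ because the expressions are linear or quadratic in $R$. ∎

We work on this event from now on.

**Lemma B.3 (Form of the momentum).** *For $t\le T$, we have $F=\Phi X+o(1)$ and $R=O(1)$. Put $J_t=YX^\top-\Phi(t)$ and $\bar R=\sum_u\pi_{tu}R(u)$. For each $l\le n$,*
$$M_l(t)=\alpha\bar\epsilon^{\,n-1}A_l^\top J_t\bar Q_{l-1}^\top+o(\sqrt m),\tag{13}$$
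$$\frac{M_l(t)}{\epsilon\bar\epsilon^{\,n+l-2}}=B+\mathcal S_l(\bar R)X^\top\bar Q_{l-1}^\top+E,\tag{14}$$
*where $\operatorname{rank}B\le K$ and $\|E\|_F\le2\bar\epsilon\max_k\|\mathcal S_k(\bar R)\|_F+o(1)$.*

*Proof.* Each layer moves by $O(m^{-1/2})$, and $\|W_L\|=O(\sqrt m)$. So $B_l=\bar\epsilon^{\,n-l}A_l+O(1)$ for $l\ge1$, and $\Phi=O(1)$. One step changes each $B_l$, including $\Phi$, by $O(\eta\sqrt m)=o(1)$.

**Forward pass.** Let $H_0=X$, $Z_l=W_lH_{l-1}$, $H_l=\phi(Z_l)$ and $Z_l^\circ=\epsilon\bar\epsilon^{\,l-1}\bar Q_lX$. We have
$$\|H_l-\alpha Z_l\|_F\le\tfrac\mu2\|Z_l\|_{\max}\|Z_l\|_F.$$
By induction on $l$, the quantities $\|Z_l-Z_l^\circ\|_F$, $\|Z_l\|_{\max}$ and $\|H_l-\alpha Z_l\|_F$ are all $\tilde O(m^{-1/2})$.

By Assumption 3.3, each column of $H_l-\alpha Z_l-\psi(Z_l^\circ)$ then has $\ell_1$ norm $\tilde O(m^{-1/2})$. Telescoping gives
$$F-\Phi X=\sum_{l=1}^nB_l(H_l-\alpha Z_l)=\sum_{l=1}^n\bar\epsilon^{\,n-l}A_l\psi(Z_l^\circ)+o(1)=o(1).$$

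**Backward pass.** Let $P_l$ be the negative gradient of the loss in $H_l$, and put $S_l=P_l\odot(\phi'(Z_l)-\alpha)$. Then
$$P_n=W_L^\top R,\qquad P_{l-1}=W_l^\top(\alpha P_l+S_l),\qquad-G_l=(\alpha P_l+S_l)H_{l-1}^\top.$$
We have $\|A_l^\top R\|_{\max}=\tilde O(1)$. Both $\|\phi'(Z_l)-\alpha\|_{\max}$ and $\|\phi'(Z_l)-\alpha-\psi'(Z_l^\circ)\|_F$ are $\tilde O(m^{-1/2})$. Downward induction on $l$ therefore gives
$$P_l=\bar\epsilon^{\,n-l}A_l^\top R+O(1),\qquad S_l=\epsilon\bar\epsilon^{\,n-1}\mathcal S_l(R)+o(1).$$
Unrolling the recursion,
$$-G_l=\alpha B_l^\top RH_{l-1}^\top+\sum_{k=l}^n\alpha^{k-l}(W_k\cdots W_{l+1})^\top S_kH_{l-1}^\top,$$
where $H_{l-1}=\bar\epsilon^{\,l-1}\bar Q_{l-1}X+o(1)$. These terms have bounded rank, so their error estimates also hold in Frobenius norm.

Now average over $u$ with weights $\pi_{tu}$. Replacing $B_l(u)$ by $B_l(t)$ in the first term costs $O(\eta\sqrt m)=o(1)$ and leaves a matrix of rank at most $K$. The term $k=l$ gives the middle term of (14). The terms $k>l$ carry extra factors $\bar\epsilon^{\,k-l}$, which sum to at most $2\bar\epsilon$. This proves (14).

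Finally, $\bar RX^\top=J_t+o(1)$, which gives (13). ∎

**Lemma B.4 (Residual).** *For $t\le T$, we have $J_tJ_t^\top\preceq J_0J_0^\top+o(1)I$. Moreover, $J_t=o(1)$ once $s_t\ge\tau_0\sqrt{N/m}$, with $\tau_0$ independent of $m$ and $\tau$.*

*Proof.* Put $a=\alpha\bar\epsilon^{\,n-1}$ and $\Omega_l=A_lh[M_l(t)]\bar Q_{l-1}/\sqrt m$. Expanding the product $\Phi$ gives
$$J_{t+1}=J_t-\eta_t\sqrt m\Big(a\sum_{l\le n}\Omega_l+o(1)\Big).$$
By (13), the positive semidefinite matrix $m^{-3/2}A_lh[M_l]M_l^\top A_l^\top$ equals $\frac a3\Omega_lJ_t^\top+o(1)$. Since $\eta\sqrt m\to0$, it follows that
$$J_{t+1}J_{t+1}^\top\preceq J_tJ_t^\top+o(\eta_t\sqrt m)I.$$
Summing proves the first claim.

Next, $\langle h[M],M\rangle\ge\frac\theta2\|M\|_F$ and (13) give $\langle\Omega_l,J_t\rangle\ge\frac\theta4\|J_t\|_F-o(1)$. Hence
$$\|J_{t+1}\|_F^2\le\|J_t\|_F^2-\eta_t\sqrt m\,\big(\tfrac12a\theta\|J_t\|_F-o(1)\big).$$
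So $\|J_t\|_F$ falls by at least $a\theta\eta_t\sqrt m/8$ whenever it exceeds a level that is $o(1)$. Each step changes it by $o(1)$, and $\|J_0\|_F\le\sqrt N+5\sqrt{Kd}$. This proves the second claim. ∎

### B.3 Proof of Theorem 4.1

The claim about $F$ follows from Lemmas B.3 and B.4. For the rank bound, we first control the residual.

Taking traces in Lemma B.4 gives
$$\|R(t)\|_F^2=\|Y-YX^\top X\|_F^2+\|J_t\|_F^2+o(1)\le\|Y-\Phi(0)X\|_F^2+o(1)\le4N$$
for small $\epsilon$ and large $m$.

The labels are one-hot and the data are centered, so $\mathbf 1^\top YX^\top=0$. Hence $\mathbf 1^\top J_t=-\mathbf 1^\top\Phi(t)$. Lemma B.4 gives $\|\mathbf 1^\top\Phi(t)\|\le\|\mathbf 1^\top\Phi(0)\|+o(1)$, and therefore
$$\langle\mathbf 1,r_i(t)\rangle=1+O_*(\bar\epsilon)+o(1)\qquad\text{for all }i.$$
Both estimates pass to the average $\bar R$.

Let $S=\mathcal S_l(\bar R)X^\top\bar Q_{l-1}^\top+E$, as in (14). By (12) and $\sum_ix_ix_i^\top=I$, for small $\epsilon$ and large $m$,
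$$\|S^\top\Gamma_l-b_l\bar Q_{l-1}\|=O_*(\bar\epsilon)+o(1),\qquad\|S\|_F\le2\mu\lambda\sqrt d.$$
The matrix in (14) has Frobenius norm $O(\sqrt m)=o(\Lambda)$. As $d\ge4K$, Lemma B.1 gives
$$\langle h[M_l(t)],\Gamma_l\bar Q_{l-1}^\top\rangle\ge\frac{\theta\kappa d}{68\mu\lambda\sqrt K}-2K-O_*(\bar\epsilon)-o(1).$$
The assumption on $d$ absorbs the term $2K$. A choice of $\epsilon_0$ depending only on the data, $\phi$ and $\theta$ absorbs the next term. The right side is then at least $c\theta d/(\lambda\sqrt K)$.

The matrix $\Gamma_l\bar Q_{l-1}^\top$ does not depend on $t$. Summing over steps gives
$$\sqrt d\,\|\Delta W_l(t)\bar Q_{l-1}\|_F\ge\langle\Delta W_l(t)\bar Q_{l-1},\Gamma_l\rangle\ge\frac{c\theta d\,s_t}{\lambda\sqrt K}.$$
Together with $\|\Delta W_l(t)\|\le s_t$, this proves the theorem. ∎

### B.4 Proof of Proposition 4.2

Halving the loss does not change Muon. The negative gradient in the output is then $R=Y^\circ-F^\circ$, where
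$$y_i^\circ=(y_i-\mathbf 1/K)/2,\qquad f_i^\circ=(\operatorname{softmax}(f_i)-\mathbf 1/K)/2.$$
Equation (4) holds with $Y^\circ$ and $F^\circ$ in place of $Y$ and $F$. We have $\|y_i^\circ\|_1\le1$ and $\|R\|_F\le\sqrt N$. Since softmax is $1$-Lipschitz in $\ell_1$,
$$\|f_i^\circ\|_1\le\|f_i'\|_1+\|f_i''\|_1.$$
These are the only properties of the loss that Lemma A.2 needs when $\chi=\lambda$. The rest of the proof of Theorem 3.5 is unchanged. ∎
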